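# The Lyapunov Spectrum of Random Neural Networks at the Onset of Chaos: Variational Principle and Critical Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the full Lyapunov spectrum of the noise-free, continuous-time random rate network emerges at the transition to chaos. Throughout, the network size tends to infinity before the observation time. For gain histories in $[0,1]$ with stationary limiting statistics, which may depend on the Gaussian connectivity, we prove that the spectrum converges. Its limit obeys a variational principle over one function of frequency. We apply this principle to orbits with the statistics of the stationary chaotic mean-field state, and prove that suitably prepared initial conditions produce such orbits. At coupling $g=1+\epsilon$, their exponents of order $\epsilon^2$ follow a scaling law given by a Ginzburg–Landau functional. The unstable fraction and the Kaplan–Yorke dimension per neuron vanish as $\epsilon^3$, and the positive Lyapunov sum per neuron as $\epsilon^5$. We identify and bound all three amplitudes. In the same state, for every $g>1$, the spectral tail vanishes linearly at its edge. Replaying the gains destroys extensive instability at a sharp speed, which tends to exactly five times the natural speed as $g\downarrow1$.

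---

**Introduction.** The random network of Sompolinsky, Crisanti, and Sommers (SCS) becomes chaotic at coupling $g=1$ [1]. Dynamical mean-field theory predicts that its maximal Lyapunov exponent then grows as $(g-1)^2/2$ [1,2]. This number does not tell us how many directions become unstable, how fast information is produced, or how large the attractor is. Those questions concern the whole upper part of the spectrum. Engelken, Wolf, and Abbott [3] computed the spectrum numerically and found it extensive and symmetric about its mean.

Two recent papers give mean-field equations for the full spectrum. Wang and Dai [4] start from a log-determinant of the propagator and from Deninger's formula [6]. They obtain a matrix Dyson equation with two order parameters and a regulator. Clark [5] reaches a similar description by a cavity method. Both solve their equations numerically and assume that the regulator can be removed. Wang and Dai leave the near-onset spectral density and its critical amplitudes open. They also introduce replay of gain histories at a different speed, and leave open whether it causes a sharp transition. Rigorous results for products of independent matrices, such as [7], do not apply, because here one matrix acts at all times.

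We answer both questions in the limit of large size followed by long time. The key step is to regularize the tangent equation symmetrically in the gains. The two order parameters then coincide, and the Dyson equation becomes the optimality condition of a real maximization problem. In this form the regulator can be removed, and the spectrum can be enclosed between two scalar problems that merge at onset.

**Model and spectral observables.** Let $W_{ii}=0$, and let the other entries of $W$ be independent real Gaussians of mean zero and variance $g^2/N$. The network and its tangent equation are

$$\dot x=-x+W\tanh x,\qquad \dot u=[-1+WD(t)]u,\tag{1}$$

with $D=\operatorname{diag}(d_i)$ and $d_i=\operatorname{sech}^2x_i$. We also consider the tangent equation for arbitrary measurable gains $0\le d_i(t)\le1$.

A *gain law* $P$ is the law of a stationary process $d(t)$ with continuous paths in $[0,1]$. Put $\bar d=\mathbb E\,d(0)$ and $C_d(t)=\mathbb E[d(0)d(t)]$. A sequence of gain arrays *has statistics* $P$ if, for all $T$ and all $f_1,\dots,f_m\in L^1[0,T]$, the empirical law over neurons of $(\int f_kd_i)_{k\le m}$ converges to its law under $P$. No independence from $W$ is required.

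Let $M_T$ be the tangent propagator, and let $\rho_{N,T}$ be the empirical law of the rates $T^{-1}\log s_i(M_T)$, where $s_i$ are the singular values. By the *Lyapunov spectrum* we mean the weak limit

$$\rho=\lim_{T\to\infty}\lim_{N\to\infty}\rho_{N,T}.\tag{2}$$

Following [4], we describe it by

$$F(\mu)=\int(\lambda-\mu)_+\,\rho(d\lambda),\qquad \nu(\mu)=\rho((\mu,\infty)).$$

The unstable fraction, the positive Lyapunov sum per neuron, and the Kaplan–Yorke dimension per neuron are

$$p_+=\nu(0),\qquad h_+=F(0),\qquad d_{\rm KY}=\inf_{\mu<0}F(\mu)/|\mu|.\tag{3}$$

The last expression agrees with the usual definition, because the top fraction $\alpha$ of the exponents has sum $\inf_\mu[F(\mu)+\mu\alpha]$ per neuron.

For $v>0$, let $f_v(c)=\mathbb E[\tanh X\tanh X']$, where $X,X'$ are jointly Gaussian and centered, with variance $v$ and covariance $c$. An *SCS state* is a centered stationary Gaussian process $x(t)$ whose covariance satisfies

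$$C_x''=C_x-g^2f_v(C_x),\qquad C_x(0)=v,\quad C_x'(0)=0,\qquad v^2=2g^2\int_0^vf_v(c)\,dc.\tag{4}$$

Let $P_{g,a}$ be the law of $\operatorname{sech}^2x(at)$. The case $a=1$ describes the autonomous network. Other values $a>0$ give the replay protocol of [4].

**Proposition 1.** *An SCS state exists for every $g>1$. For almost every sequence of connectivities there are initial conditions, depending on $W$, whose orbits under (1) have gain statistics $P_{g,1}$.*

**Variational principle.** Write $\int_\omega=\int d\omega/2\pi$. Call $q(\omega)$ *admissible* if it is bounded and nonnegative and $\int_\omega(1+\omega^2)q^2<\infty$. Set $Q(t)=\int_\omega qe^{i\omega t}$. Let $Y_q$ be the positive random operator on $L^2(\mathbb R)$ with kernel

$$Y_q(t,s)=g\sqrt{d(t)}\,Q(t-s)\sqrt{d(s)}.$$

Let $\tau(A)=\mathbb E\operatorname{Tr}(1_{[0,1]}A1_{[0,1]})$ be the trace per unit time.

**Theorem 1.** *Fix $g>0$. For almost every sequence of connectivities, the following holds for every gain law $P$ and every sequence of arrays with statistics $P$. The limit (2) exists and is symmetric about $-1$. For $\kappa=1+\mu>0$,*

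$$F(\mu)=\Phi(\kappa):=\frac12\sup_{q\ \rm admissible}\Big\{\tau\log(1+Y_q^2)-\int_\omega(\kappa^2+\omega^2)q^2\Big\}.\tag{5}$$

*The top of the support of $\rho$ is $\lambda_e=\kappa_e-1$, where $\kappa_e\ge0$ and $\kappa_e^2=\sup\operatorname{spec}[\partial_t^2+g^2C_d(t)]$.*

The theorem proves the symmetry observed in [3], and does not need the gains to be time reversible. It also shows that the two-copy exponent of [1,2] is exactly the edge of the extensive spectrum. As a check, for $d\equiv1$ the optimizer is $q^2=[(\kappa^2+\omega^2)^{-1}-g^{-2}]_+$. Then $\nu=\kappa\int_\omega q^2$ is the tail of the semicircle, as the circular law requires.

**Spectrum at the onset of chaos.** For a function $\psi(\omega)\ge0$, let $\check\psi(t)=\int_\omega\psi e^{i\omega t}$ and define

$$\mathcal E_{a,s}(\psi)=\int2\operatorname{sech}^2\!\Big(\frac{at}{\sqrt3}\Big)|\check\psi(t)|^2dt-\int_\omega\Big[\Big(\omega^2+\frac13+2s\Big)\psi^2+\frac12\psi^4\Big].\tag{6}$$

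Put $\mathcal F_a(s)=\frac12\sup_\psi\mathcal E_{a,s}(\psi)$.

**Theorem 2.** *Fix $a>0$, let $g=1+\epsilon$, and let $\rho$ be the spectrum (2) for gain statistics $P_{g,a}$. For each $s\in\mathbb R$, the functional (6) has a unique nonnegative maximizer $\psi_s$. As $\epsilon\downarrow0$,*

$$\frac{F(\epsilon^2s)}{\epsilon^5}\to\mathcal F_a(s),\qquad \frac{\nu(\epsilon^2s)}{\epsilon^3}\to\int_\omega\psi_s^2,\qquad \frac{d_{\rm KY}}{\epsilon^3}\to\inf_{s<0}\frac{\mathcal F_a(s)}{|s|}.\tag{7}$$

*The maximizer is nonzero exactly when $s<s_e(a)$, where*

$$s_e(a)=\lim_{\epsilon\downarrow0}\frac{\lambda_e}{\epsilon^2}=\frac{(\sqrt{a^2+24}-a)^2-4}{24}.\tag{8}$$

*In particular, for autonomous orbits with SCS statistics ($a=1$),*

$$p_+\sim c_p(g-1)^3,\qquad d_{\rm KY}\sim c_d(g-1)^3,\qquad h_+\sim c_h(g-1)^5.\tag{9}$$

*The amplitudes are given by (7). They satisfy $0.25<c_p<0.51$, $\ 0.72<c_d<0.78$, and $0.080<c_h<0.089$.*

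The scaling function is therefore obtained from one nonlinear integral equation, the Euler–Lagrange equation of (6):

$$\Big(\omega^2+\frac13+2s+\psi(\omega)^2\Big)\psi(\omega)=\int\frac{3(\omega-\omega')\,\psi(\omega')\,d\omega'}{a^2\sinh[\sqrt3\pi(\omega-\omega')/2a]}.$$

The powers in (9) have a simple origin. The order parameter $q$ has height $\epsilon$ and occupies a frequency band of width $\epsilon$. Its squared norm, which counts exponents, is thus of order $\epsilon^3$. Each unstable exponent is of order $\epsilon^2$, which gives $\epsilon^5$ for their sum. The passage from (5) to (6) is analogous to the derivation of Ginzburg–Landau theory from BCS theory [9].

**Spectral edge and replay transition.** For $P_{g,a}$, the value $\kappa_e^2$ is a simple isolated eigenvalue. Let $q_0\ge0$ be the Fourier transform of its eigenfunction, normalized by $\int_\omega q_0^2=1$.

**Theorem 3.** *Fix $g>1$ and consider the spectrum (2) for gain statistics $P_{g,a}$.*

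*(i) For every $a>0$, as $\mu\uparrow\lambda_e$,*

$$\nu(\mu)\sim\rho_e(\lambda_e-\mu),\qquad \rho_e=\frac{2\kappa_e^2}{\tau(Y_{q_0}^4)}\in(0,\infty).\tag{10}$$

*(ii) There is $a_c(g)\in(1,\infty)$ such that $p_+,h_+>0$ for $a<a_c$, and $p_+=h_+=0$ for $a\ge a_c$. As $a\uparrow a_c$, we have $p_+\asymp a_c-a$ and $h_+\asymp(a_c-a)^2$.*

*(iii) $a_c(g)\to5$ as $g\downarrow1$.*

In the sense of (10), the density jumps at the edge. For constant gains it vanishes there as a square root.

**Discussion.** The silent fixed point has a fraction of order $\epsilon^{3/2}$ of unstable directions. The chaotic state retains only order $\epsilon^3$. The same power was found for the participation ratio of the activity, $\epsilon^3/4.27$, by a cavity calculation [8]. By (9), the Kaplan–Yorke dimension at onset is a little more than three times that prediction.

Temporal memory enters (6) only through the $\operatorname{sech}^2$ term. Hence $\mathcal F_a(s)$ decreases strictly in $a$ wherever it is positive. Near onset, faster replay therefore lowers every positive Lyapunov sum above a threshold, in the direction of the effect measured in [4].

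The results have three restrictions. First, we do not treat infinite time at fixed $N$. Second, Proposition 1 constructs orbits with SCS statistics, and does not show that generic initial conditions relax to them. Third, $h_+$ and $d_{\rm KY}$ are the spectral functionals (3). We do not prove that they equal a metric entropy or a fractal dimension.

In the appendices, $K$ denotes a constant that may change from line to line. It may depend on $g$, on $\kappa$, and on its subscripts. We write $\chi_L(t)=(1-|t|/L)_+$, which is positive definite.

## Appendix A: Stationary activity and autonomous orbits

### 1. Existence of the SCS state

Gaussian integration by parts and the Hermite expansion give

$$f_v^{(n)}(c)=\mathbb E[\tanh^{(n)}X\,\tanh^{(n)}X'],\qquad f_v(c)=\sum_{n\ \rm odd}\frac{b_n^2c^n}{n!},\qquad b_n=\mathbb E\tanh^{(n)}X.\tag{A1}$$

So $0<f_v'<1$, the function $f_v$ is strictly convex on $[0,v]$, and composition with $f_v$ preserves positive definiteness.

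The last relation in (4) defines a continuous function $g(v)>1$. It tends to $1$ as $v\to0$, and $g(v)^2\ge v/2$. Every $g>1$ therefore has a root $v$, and all roots tend to zero as $g\downarrow1$. We fix any root.

Consider the even, nonnegative, positive definite, $v$-Lipschitz functions $C$ that are nonincreasing on $[0,\infty)$ and have $C(0)=v$. They form a compact convex set under locally uniform convergence. For $L\ge1$, apply the map

$$C\mapsto\gamma\,\tfrac12e^{-|\cdot|}*[\chi_Lf_v(C)],$$

with $\gamma$ chosen so that the value at zero is $v$.

This map is continuous and preserves the set. Indeed, convolution preserves symmetric decreasing functions, and the image is at least as large as the modulus of its derivative. The Lipschitz bound keeps $\gamma$ bounded uniformly in $L$. The Schauder–Tychonoff theorem gives a fixed point, which satisfies

$$C_L''=C_L-\gamma_L\chi_Lf_v(C_L),\qquad C_L'(0)=0.\tag{A2}$$

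The energy $\frac12C_L'^2-\frac12C_L^2+\gamma_L\chi_L\int_0^{C_L}f_v$ is nonincreasing for $t>0$. It vanishes for $t\ge L$, where $C_L\propto e^{-t}$. It is therefore nonnegative at $t=0$.

Any subsequential limit $(C,\gamma)$ as $L\to\infty$ solves $C''=C-\gamma f_v(C)$ with constant nonnegative energy. Being monotone, $C$ tends to an equilibrium. By strict convexity of $f_v$, a positive equilibrium has negative energy. Hence $C\to0$, the energy is zero, and $\gamma=g^2$.

Thus $\gamma_L\to g^2$ and $C_L\to C_x$, so $C_x$ is positive definite. It decreases strictly on $[0,\infty)$. Also $\bar d=b_1$, and $g\bar d<1$ follows from $f_v(c)>b_1^2c$ and (4). In particular, $C_x$ decays exponentially.

### 2. Preparation of orbits

We use the following case of Yang's master theorem [10]. Let $y_1,\dots,y_N$ be i.i.d. Gaussian vectors independent of $W$. Define finitely many vectors $z^k=W\varphi_k(y,z^1,\dots,z^{k-1})$, where the $\varphi_k$ are bounded Lipschitz functions acting neuron by neuron. Then, almost surely, the empirical law of $(y_i,z_i)$ converges. In the limit, $z$ is centered Gaussian and independent of $y$, with $\mathbb Ez^kz^l=g^2\mathbb E\varphi_k\varphi_l$. Deleting the diagonal of $W$ does not affect this, since it changes $W$ by $o(1)$ in norm.

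Let $h_i$ be i.i.d. centered Gaussian inputs, independent of $W$, with covariance

$$H(t,s)=\gamma_L[\chi_L(t-s)-\chi_L(t)\chi_L(s)]\,f_v(C_L(t-s)).$$

The bracket is the covariance of a stationary Gaussian process conditioned on its value at zero. So $H$ is positive semidefinite by the Schur product theorem.

Put $y(t)=\int_{-\infty}^te^{-(t-s)}h(s)\,ds$. Set $x=y$ for $t\le-L$, and afterwards solve

$$\dot x=-x+g^{-1}\sqrt{\gamma_L}\,\chi_L(t)\,W\tanh x+h.\tag{A3}$$

Discretize the integral form of (A3) and apply the master theorem. Almost surely $\|W\|\le3g$ for large $N$. Grönwall's inequality then controls the discretization error in the norm $N^{-1/2}|\cdot|$, uniformly in $N$. The limiting Gaussian covariances solve the corresponding discretization of

$$\Sigma(t,s)=\int_{-\infty}^t\!\int_{-\infty}^se^{-(t-t')-(s-s')}\big\{\gamma_L\chi_L(t')\chi_L(s')\,\mathbb E_\Sigma[\tanh x(t')\tanh x(s')]+H(t',s')\big\}\,ds'dt'.$$

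By (A2), $\Sigma(t,s)=C_L(t-s)$ solves this equation. The equation is causal and Lipschitz in $\Sigma$, so the discretized solutions converge to that solution. Hence, on bounded intervals, the empirical law of (A3) converges to the stationary Gaussian law with covariance $C_L$.

On $[0,T]$, the coefficient of $W$ in (A3) tends to one as $L\to\infty$, and $H(t,t)\le KT/L$. By Grönwall's inequality, the autonomous orbit started from $x(0)$ approaches the driven orbit on $[0,T]$ in the limit $N\to\infty$, then $L\to\infty$. A diagonal choice $L=L_N\to\infty$ proves Proposition 1. ∎

### 3. Expansion at onset

We need the classical expansion [1,2], uniformly in time. Here $b_1=1-v+O(v^2)$ and $b_3=-2+O(v)$. Each derivative of $f_v$ is bounded uniformly in $v$, by (A1). The last relation in (4) therefore gives

$$g^2b_1^2=1-v^2/3+O(v^3),\qquad \epsilon=v+O(v^2).$$

The function $c(t)=C_x(t/v)/v$ solves $c''=c/3-2c^3/3+O(v)$, with $c(0)=1$ and $c'(0)=0$. It converges to $\operatorname{sech}(t/\sqrt3)$ locally uniformly, and hence uniformly, by monotonicity.

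Under $P_{g,a}$ we have $C_d(t)=f_v'(C_x(at))$. Consequently

$$\epsilon^{-2}\big[g^2C_d(t/\epsilon)-1\big]\to2\operatorname{sech}^2(at/\sqrt3)-\tfrac13\qquad\text{uniformly in }t.\tag{A4}$$

## Appendix B: From the propagator to a regularized determinant

### 1. Gains that depend on the connectivity

We use Voiculescu's asymptotic freeness theorem [11], in this form. Take bounded deterministic diagonal matrices with a limiting joint empirical law. Then normalized traces of polynomials in them and in $W,W^*$ converge in probability. The limits are those of a circular element of variance $g^2$ that is free from the diagonal variables.

**Lemma 1.** *Almost surely, $\|W\|\le3g$ for large $N$, and this convergence holds simultaneously for all bounded diagonal families with a limiting joint empirical law.*

Related statements for gains generated by a fixed finite computation appear in [12].

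*Proof.* The norm bound is standard. Fix a polynomial in $W$, $W^*$ and $m$ diagonal contractions. On the convex set $\|W\|\le3g$, its normalized trace is $KN^{-1/2}$-Lipschitz in $W$ for the Hilbert–Schmidt norm. Extend it to all $W$ by nearest-point projection onto that set.

Gaussian concentration bounds the probability of a deviation $\delta$ from the mean by $4e^{-N^2\delta^2/K}$. The diagonal families have an operator-norm $\delta$-net with $(K/\delta)^{2mN}$ points. A union bound and the Borel–Cantelli lemma show that the trace approaches its mean uniformly over all diagonal families. The means converge by the quoted theorem. ∎

We work on this event from now on. Replacing the gains by their averages on a time grid of mesh $\delta$ changes $M_T$ by at most $K_T\delta$ in norm. So Lemma 1 shows that $\rho_T=\lim_N\rho_{N,T}$ exists and depends only on the restriction of $P$ to $[0,T]$. Its support lies in $[-1-3g,-1+3g]$.

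Fix $\kappa=1+\mu>0$. Let $U(t,s)$ be the propagator of $-\kappa+WD(t)$, so that $U(T,0)=e^{-\mu T}M_T$. The free energy of [4] is

$$F_T=\lim_N\frac1{2NT}\log\det[1+U(T,0)U(T,0)^*].$$

It differs from $\int(\lambda-\mu)_+\,d\rho_T$ by at most $(\log2)/2T$.

### 2. The symmetric regulator

For a Hilbert–Schmidt operator $Z$, a finite-rank operator $R$, and $0<\theta\le1$, define

$$X=|1-Z|^2+R^*R,\qquad \varphi_\theta(y)=\theta^{-1}\log(1+\theta y)-y,$$

$$\mathcal G_\theta(Z,R)=\operatorname{Tr}\varphi_\theta(X-1)+\|Z\|_2^2+\|R\|_2^2,\qquad \mathcal L_\theta(Z)=\mathcal G_\theta(Z,0).$$

We use $\theta=1$ only when $1-Z$ is invertible. For matrices,

$$\mathcal L_\theta(Z)=\theta^{-1}\log\det(1-\theta+\theta|1-Z|^2)+2\operatorname{Re}\operatorname{Tr}Z.\tag{B1}$$

Finite-rank approximation gives $\mathcal L_1(Z)=\log|\det_2(1-Z)|^2$, where $\det_2$ is the Hilbert–Schmidt regularized determinant [13]. It also gives

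$$\mathcal G_\theta(Z,R)=\mathcal L_\theta(Z)+\theta^{-1}\log\det\big[1+\theta R(1-\theta+\theta|1-Z|^2)^{-1}R^*\big].\tag{B2}$$

Thus $\mathcal G_\theta$ increases with $R^*R$. It decreases with $\theta$, because $\varphi_\theta$ does.

For $\theta<1$ we have

$$|\mathcal L_\theta(Z)-\mathcal L_\theta(Z')|\le(1-\theta)^{-1}(\|Z\|_2+\|Z'\|_2)\|Z-Z'\|_2.\tag{B3}$$

To see this, put $A=1-Z$. The gradient of (B1) is $2[1-A(1-\theta+\theta A^*A)^{-1}]$, and it vanishes at $Z=0$. Its second term is a block of the function $x/(1-\theta+\theta x^2)$ applied to the Hermitization of $A$. That function is $(1-\theta)^{-1}$-Lipschitz, and so is its action on Hermitian matrices in Hilbert–Schmidt norm. Integrating the gradient along a segment gives (B3).

For a Hilbert–Schmidt operator $k$ on $L^2(I)$, with $I$ a bounded interval, set

$$Z=D^{1/2}(k\otimes W)D^{1/2},\qquad l_\theta(k,P)=\lim_NN^{-1}\mathcal L_\theta(Z)\quad(\theta<1).$$

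We check that this limit exists for any law $P$ of gain paths on $I$.

Suppose first that $k=\Pi k\Pi$ for a finite-rank projection $\Pi$. Polar decomposition gives $d_i^{1/2}\Pi=V_iB_i$, with $V_i$ an isometry on the range of $\Pi$ and $B_i=(\Pi d_i\Pi)^{1/2}$. So, up to a zero summand, $Z$ is unitarily equivalent to the block matrix

$$\tilde Z_{ij}=W_{ij}\,B_ikB_j.\tag{B4}$$

Lemma 1 applies to (B4). For general $k$, use (B3) and the bound $\|Z\|_2\le3g\sqrt N\|k\|_2$. The same approximation shows that $l_\theta(k,P)$ is weakly continuous in $P$.

### 3. Comparison with the propagator

Let $k_I$ have kernel $e^{-\kappa(t-s)}1_{t>s}$ on $I$, and let $Z_I$ be the corresponding operator. Write $l_\theta(T)=l_\theta(k_{[0,T]},P)$. The next lemma is a subadditivity argument of Szegő type. It plays the role that Deninger's formula plays in [4].

**Lemma 2.** *For $\frac12\le\theta<1$, $\ S,T\ge1$, and integers $m,n\ge1$,*

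$$2TF_T\le l_\theta(T)+K_\theta,\qquad \frac{l_\theta(mnS)}{mnS}\le2F_S+\frac{K_S}n+(1-\theta)K_{nS}.\tag{B5}$$

*Proof.* For $I=[t_0,t_1]$ and $f\in L^2(I;\mathbb C^N)$, put

$$u(t)=\int_{t_0}^te^{-\kappa(t-s)}WD(s)^{1/2}f(s)\,ds.$$

Then $Z_If=D^{1/2}u$. Define $R_If=u(t_1)/\sqrt{2\kappa}$ and $\mathcal G_\theta(I)=\mathcal G_\theta(Z_I,R_I)$. Since $\|R_I\|_2^2\le KN$, equation (B2) gives

$$0\le\mathcal G_\theta(I)-\mathcal L_\theta(Z_I)\le K_\theta N.\tag{B6}$$

*The unregularized value.* The Volterra operator $Z_I$ has no nonzero eigenvalues, so $\mathcal L_1(Z_I)=0$. The equation $(1-Z_I)f=h$ is equivalent to $\dot u=(-\kappa+WD)u+WD^{1/2}h$, with $f=h+D^{1/2}u$. Hence (B2) becomes

$$\mathcal G_1(I)=\log\det(1+\mathcal C_I),\qquad \mathcal C_I=\frac1{2\kappa}\int_IU(t_1,s)WD(s)W^*U(t_1,s)^*ds.\tag{B7}$$

The same equation gives $\|(1-Z_I)^{-1}\|\le K_{|I|}$. Thus $X$ is bounded below uniformly in $N$. On the spectrum of $X-1$ we then have $\varphi_\theta-\varphi_1\le(1-\theta)K_{|I|}y^2$. Since $\|X-1\|_2^2\le K_{|I|}N$,

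$$0\le\mathcal G_\theta(I)-\mathcal G_1(I)\le(1-\theta)K_{|I|}N.\tag{B8}$$

*First inequality.* Duhamel's formula reads

$$U(T,0)-e^{-\kappa T}=\int_0^TU(T,s)WD(s)e^{-\kappa s}ds.$$

By Cauchy–Schwarz and $D^2\le D$, this matrix times its adjoint is at most $\mathcal C_{[0,T]}$. Therefore $1+U(T,0)U(T,0)^*\le3(1+\mathcal C_{[0,T]})$. Combining this with (B6)–(B8) proves the first inequality.

*Subadditivity.* Split $I$ into $I_1=[t_0,t_1]$ and $I_2=[t_1,t_2]$. By causality, the $I_2$ diagonal block of $X_I$ is $X_{I_2}$. The $I_1$ block is $|1-Z_{I_1}|^2+\tilde R^*\tilde R$, where

$$\|\tilde Rf\|^2=\int_{I_2}|D^{1/2}u|^2dt+\frac{|u(t_2)|^2}{2\kappa}\le\frac{|u(t_1)|^2}{2\kappa}=\|R_{I_1}f\|^2.$$

The inequality holds because $D\le1$ and $u$ decays as $e^{-\kappa t}$ on $I_2$.

Since $\varphi_\theta$ is concave, deleting the off-diagonal blocks of $X_I$ can only increase $\operatorname{Tr}\varphi_\theta(X_I-1)$. The squared Hilbert–Schmidt norms add exactly. Hence

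$$\mathcal G_\theta(I)\le\mathcal G_\theta(Z_{I_1},\tilde R)+\mathcal G_\theta(I_2)\le\mathcal G_\theta(I_1)+\mathcal G_\theta(I_2).\tag{B9}$$

*Second inequality.* Put $U_j=U(jS,(j-1)S)$ and $A_n=\sum_{j=0}^nU(nS,jS)U(nS,jS)^*$. Then $1+\mathcal C_{[0,nS]}\le K_SA_n$ and $A_n=1+U_nA_{n-1}U_n^*$. Because $A_{n-1}\ge1$,

$$\det A_n=\det(1+A_{n-1}^{1/2}U_n^*U_nA_{n-1}^{1/2})\le\det A_{n-1}\,\det(1+U_n^*U_n).$$

By (B7) and stationarity, $\limsup_NN^{-1}\mathcal G_1(I)\le K_S+2nSF_S$ for every interval $I$ of length $nS$. Now split $[0,mnS]$ into $m$ such intervals and apply (B6), (B9), and (B8). ∎

## Appendix C: Derivation of the variational principle

Write $j(y)=\log(1+y^2)$. We use two standard trace inequalities. Let $A,B$ be bounded, self-adjoint, and square integrable for a normal semifinite trace, with $\|A\|_2^2=\tau(A^2)$. Then

$$|\tau j(A)-\tau j(B)|\le(\|A\|_2+\|B\|_2)\|A-B\|_2.\tag{C1}$$

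For smooth convex $r$ with $r(0)=r'(0)=0$, Klein's inequality states that

$$\tau r(B)\ge\tau r(A)+\tau[r'(A)(B-A)].\tag{C2}$$

Both follow by integrating their scalar versions against the positive measure $\tau(E_A(dx)E_B(dy))$, where $E_A,E_B$ are the spectral measures.

### 1. Periodic time

View $[0,T]$ as a circle. Let $k_T^\circ$ be the Fourier multiplier $(\kappa+i\omega)^{-1}$, for $\omega\in(2\pi/T)\mathbb Z$. Its kernel is $e^{-\kappa[(t-s)\bmod T]}/(1-e^{-\kappa T})$. Let $P_T$ be the law of $d|_{[0,T]}$ after an independent uniform rotation.

Take $T=nS$ with $S\ge1$, and split the circle into intervals $I_1,\dots,I_n$ of length $S$. Direct integration gives $\|k_T^\circ\|_2^2\le KT$ and $\|k_T^\circ-\bigoplus_jk_{I_j}\|_2^2\le Kn$. The restriction of $P_T$ to each interval is within $S/T$ of that of $P$ in total variation. So (B3) and continuity in $P$ give

$$\limsup_{n\to\infty}\Big|\frac{l_\theta(k_T^\circ,P_T)}T-\frac{l_\theta(S)}S\Big|\le\frac{K_\theta}{\sqrt S}.\tag{C3}$$

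### 2. Solution of the Dyson equation

Let $\Pi$ project onto finitely many Fourier modes. Put $k=\Pi k_T^\circ$ and $B=(\Pi d\Pi)^{1/2}$, with $d$ distributed as $P_T$. Write $\theta=(1+\eta^2)^{-1}$ with $\eta>0$. For a multiplier $q\ge0$ on these modes, define

$$Y=gBqB,\qquad \Psi_\eta(q)=\mathbb E\operatorname{Tr}[j(\eta+Y)-j(\eta)]-\sum_\omega(\kappa^2+\omega^2)q_\omega^2.$$

**Lemma 3.** $\theta\,l_\theta(k,P_T)=\max_{q\ge0}\Psi_\eta(q)$.

*Proof.* Since $W_{ii}=0$, the matrix (B4) has zero trace. By (B1),

$$\theta l_\theta=\lim_NN^{-1}\log\det\frac{\eta^2+|1-\tilde Z|^2}{1+\eta^2}.$$

We use Hermitization [14]. The determinant of the numerator equals $\det(\eta+J+\mathbb S)$, where

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \mathbb S=\begin{pmatrix}0&-\tilde Z\\ \tilde Z^*&0\end{pmatrix}.$$

By Lemma 1, $i\mathbb S$ converges to an operator-valued semicircular element over the bounded matrix functions of $d$. Its covariance map is

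$$\mathcal S(G)=g^2\operatorname{diag}\big(Bk\,\mathbb E[BG_{22}B]\,k^*B,\ \ Bk^*\,\mathbb E[BG_{11}B]\,kB\big).$$

For such an element, the conditional expectation $G$ of $(\eta+J+\mathbb S)^{-1}$ satisfies [15]

$$G=[\eta+J+\mathcal S(G)]^{-1}.\tag{C4}$$

By Theorem 2.1 of [16], this equation has exactly one solution whose real part is positive and invertible.

The functional $\Psi_\eta$ attains its maximum on $q\ge0$, because its first term grows at most linearly. Its partial derivatives are

$$g\,\mathbb E[Bj'(\eta+Y)B]_{\omega\omega}-2(\kappa^2+\omega^2)q_\omega.$$

This is nonnegative when $q_\omega=0$. So all partial derivatives vanish at any maximizer, even on the boundary.

The matrix $\mathbb E[Bj'(\eta+Y)B]$ commutes with rotations of the circle, because $P_T$ is rotation invariant. It is therefore diagonal in frequency. At a maximizer,

$$\tfrac12g\,|k|^2\,\mathbb E[Bj'(\eta+Y)B]=q.\tag{C5}$$

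Now set $G=(\eta+Y+J)^{-1}$. Its real part is positive and invertible, and both diagonal blocks equal $\frac12j'(\eta+Y)$. By (C5), $\mathcal S(G)=\operatorname{diag}(Y,Y)$. So this $G$ is the solution of (C4).

It follows that, for every maximizer,

$$\partial_\eta(\theta l_\theta)=\mathbb E\operatorname{Tr}[j'(\eta+Y)-j'(\eta)].$$

The function $\max\Psi_\eta$ is locally Lipschitz in $\eta$. By the envelope theorem it has the same derivative almost everywhere. Both functions tend to zero as $\eta\to\infty$; for the second, use $j'(\eta+y)\le2/\eta$. Hence they are equal. ∎

For $y\ge0$ we have $j(\eta+y)-j(\eta)\le y$ and $|j(\eta+y)-j(\eta)-j(y)|\le2\eta y$. Also $\operatorname{Tr}Y\le g\sum q_\omega$, and $\sum(\kappa^2+\omega^2)^{-1}\le KT$ for $T\ge1$. By Cauchy–Schwarz, any $q$ with $\Psi_\eta(q)\ge0$ for some $\eta\ge0$ satisfies

$$\sum_\omega(\kappa^2+\omega^2)q_\omega^2\le KT,\qquad \operatorname{Tr}Y\le KT.\tag{C6}$$

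Therefore $|\max\Psi_\eta-\max\Psi_0|\le K\eta T$.

Let $2T\Phi_T$ be the supremum of $\Psi_0$ over all finitely supported $q\ge0$. Letting $\Pi\uparrow1$ gives

$$\big|\theta\,l_\theta(k_T^\circ,P_T)/T-2\Phi_T\big|\le K\eta,\tag{C7}$$

uniformly in $T\ge1$.

### 3. Infinite period

**Lemma 4.** $\Phi_T\to\Phi(\kappa)$ *as* $T\to\infty$.

*Proof.* On the circle, let $Q(t)=T^{-1}\sum q_\omega e^{i\omega t}$ and $\mathcal J_T(Q)=T^{-1}\mathbb E\operatorname{Tr}j(g\sqrt d\,q\sqrt d)$. Rotating $d$ does not change the trace, so the expectation may be taken under $P$. On the line, let $\mathcal J(Q)=\tau j(Y_q)$.

In both settings the quadratic cost is $\int(|Q'|^2+\kappa^2|Q|^2)$. By (C1), $\mathcal J_T$ and $\mathcal J$ are Lipschitz on bounded subsets of $L^2$, uniformly in $T$.

If $Q$ is supported in $[-L,L]$ and $T>2L$, then

$$|\mathcal J_T(Q)-\mathcal J(Q)|\le K\|Q\|_2^2\sqrt{L/T}.\tag{C8}$$

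To prove this, cut the circle at $0$ and cut the line at all multiples of $T$. Delete the matrix elements that cross a cut. The two resulting operators give the same trace per unit time. The deleted parts have squared Hilbert–Schmidt norm at most $g^2\|Q\|_2^2L/T$ per unit time. Now apply (C1).

For admissible $q$, the function $Q\chi_L$ is positive definite and tends to $Q$ in $H^1$. Its periodization has nonnegative Fourier coefficients. So (C8) gives $\liminf\Phi_T\ge\Phi$.

For the reverse inequality we must localize near-maximizers uniformly in $T$. We first show that $\operatorname{Tr}j(gBqB)$ is concave in $q^2$. This is an inequality of the type studied by Hiai [17], and it has a short direct proof.

By continuity, assume that $B$ and $q$ are invertible. Along a line in the variable $q^2$ we have $\ddot q=-\dot q^2/q$, so $\ddot Y=-\dot YY^{-1}\dot Y$. In an eigenbasis of $Y$, the second derivative of $\operatorname{Tr}j(Y)$ is

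$$\sum_{m,n}|\dot Y_{mn}|^2\Big[\frac{2(1-y_my_n)}{(1+y_m^2)(1+y_n^2)}-\frac{y_m}{y_n(1+y_m^2)}-\frac{y_n}{y_m(1+y_n^2)}\Big].$$

Each bracket is nonpositive, by the arithmetic–geometric mean inequality.

Now take a finitely supported $q$ with $\Psi_0(q)\ge0$. Its cost is at most $K$, by (C6). For $0<\delta\le1$, let $\beta$ be the uniform probability on the lattice frequencies in $[-\delta,\delta]$. Put $\tilde q=(\beta*q^2)^{1/2}$.

A frequency shift is conjugation by $e^{iut}$, which commutes with $d$. So shifts preserve $\mathcal J_T$, and concavity gives $\mathcal J_T(\tilde Q)\ge\mathcal J_T(Q)$. The cost increases by at most $K\delta^2$.

The number $\tilde q_\omega$ is the $\ell^2$ norm of the vector $(q_{\omega'}\sqrt{\beta(\omega-\omega')})_{\omega'}$. The triangle inequality and Parseval's identity therefore give, for lattice frequencies $u$,

$$\int_{-T/2}^{T/2}|e^{iut}-1|^2|\tilde Q|^2dt\le\|Q\|_2^2\,\big\|\sqrt{\beta(\cdot+u)}-\sqrt\beta\big\|_{\ell^2}^2\le K|u|/\delta.$$

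Average this over $|u|\le1/L$, with $L\ge1$ and $T\ge4\pi L$. For $|t|\le T/2$, the average of $|e^{iut}-1|^2$ is at least a constant times $\min(1,t^2/L^2)=(1-\chi_L)^2$. Hence $\|\tilde Q-\tilde Q\chi_L\|_2^2\le K/(\delta L)$.

On the line, $\tilde Q\chi_L$ has an admissible Fourier transform. Its cost exceeds that of $\tilde Q$ by at most $K/L$. With (C8), this gives

$$\Phi_T\le\Phi+K\big[\delta^2+(\delta L)^{-1/2}+L^{-1}+(L/T)^{1/2}\big].$$

Let $T\to\infty$, then $L\to\infty$, then $\delta\to0$. ∎

### 4. Proof of Theorem 1

Equations (C3) and (C7) and Lemma 4 give

$$\limsup_{S\to\infty}\big|\theta\,l_\theta(S)/S-2\Phi\big|\le K\eta.$$

In the first inequality of (B5), let $T\to\infty$ and then $\theta\uparrow1$. This gives $\limsup F_T\le\Phi$. In the second, let $m\to\infty$, then $\theta\uparrow1$, then $n\to\infty$. This gives $\Phi\le F_S$ for every $S\ge1$. Hence

$$\int(\lambda-\mu)_+\,d\rho_T\to\Phi(1+\mu)\qquad(\mu>-1).\tag{C9}$$

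The matrix $e^{-2T}M_T^{-1}$ is the propagator for connectivity $-W$ and gains $d_i(T-t)$. Its rates are those of $M_T$ reflected about $-1$. Lemma 1 also holds for $-W$. Time reversal of $P$ leaves $\Phi$ unchanged, as one sees by replacing $q(\omega)$ with $q(-\omega)$.

So (C9) also holds for the reflection of $\rho_T$. These two statements determine every limit point of $\rho_T$ on both sides of $-1$, and the total mass determines any atom at $-1$. This proves convergence, symmetry, and (5).

For the edge, put $r(y)=y^2-j(y)$. Since $\tau(Y_q^2)=g^2\int C_d|Q|^2$,

$$2\Phi(\kappa)=\sup_q\Big\{\int\big[(g^2C_d-\kappa^2)|Q|^2-|Q'|^2\big]dt-\tau r(Y_q)\Big\}.\tag{C10}$$

We have $0\le r(y)\le y^4/2$. Thus $\Phi(\kappa)=0$ for $\kappa\ge\kappa_e$.

For $\kappa<\kappa_e$, the quadratic form is positive on some bounded, compactly supported $q$. Since $C_d$ is positive definite, replacing $q$ by $|q|$ does not decrease the form. A small multiple of $|q|$ then gives $\Phi(\kappa)>0$. ∎

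## Appendix D: Critical scaling and the spectral edge

### 1. Two scalar bounds

For every gain law and every admissible $q$,

$$\int_\omega r(g\bar dq)\le\tau r(Y_q)\le\frac{g^4}2\int_\omega q^4.\tag{D1}$$

The upper bound follows from $r\le y^4/2$, from $d\le1$, and from Hölder's inequality for $\tau$.

For the lower bound, $r$ is convex, since $r'(y)=2y^3/(1+y^2)$ increases. By traciality, $\tau r(Y_q)=\tau r(B)$ with $B=gq^{1/2}dq^{1/2}$. Apply (C2) with the multiplier $A=g\bar dq$. The linear term is $g\,\tau[qr'(A)(d-\bar d)]=0$, which proves (D1).

### 2. Proof of Theorem 2

Set $\kappa=1+\epsilon^2s$ and $q(\omega)=\epsilon\psi(\omega/\epsilon)$. Define

$$\mathcal H_\epsilon(\psi)=\int V_\epsilon|\check\psi|^2dt-\int_\omega\omega^2\psi^2,\qquad V_\epsilon(t)=\frac{g^2C_d(t/\epsilon)-\kappa^2}{\epsilon^2},\qquad w_\epsilon(y)=\frac{r(\epsilon g\bar dy)}{\epsilon^4y^2}.$$

Equations (C10) and (D1) give

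$$\sup_\psi\Big\{\mathcal H_\epsilon-\frac{g^4}2\int_\omega\psi^4\Big\}\le\frac{2F(\epsilon^2s)}{\epsilon^5}\le\sup_\psi\Big\{\mathcal H_\epsilon-\int_\omega w_\epsilon(\psi)\psi^2\Big\}.\tag{D2}$$

By (A4), $V_\epsilon\to2\operatorname{sech}^2(at/\sqrt3)-\frac13-2s$ uniformly. The function $w_\epsilon$ increases on $[0,\infty)$ and converges locally uniformly to $y^2/2$. Constants below are uniform for small $\epsilon$ and bounded $s$.

*The free energy.* Testing the left side of (D2) on bounded, compactly supported $\psi$ gives $\liminf\epsilon^{-5}F(\epsilon^2s)\ge\mathcal F_a(s)$.

For the upper bound, the quantity $\|V_\epsilon\|_\infty+1-\omega^2/2-w_\epsilon(\psi)/2$ is positive only where both $|\omega|$ and $\psi$ are at most $K$. Hence

$$\mathcal H_\epsilon-\int_\omega w_\epsilon(\psi)\psi^2\le K-\int_\omega\Big[1+\frac{\omega^2}2+\frac{w_\epsilon(\psi)}2\Big]\psi^2.\tag{D3}$$

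Fix $M\ge1$ and suppose that the left side of (D3) is nonnegative. Then $\|\psi\|_2\le K$, and $\|\psi1_{\psi>M}\|_2\le K/M$ once $\epsilon$ is small.

Deleting the part where $\psi>M$ changes the potential term by at most $K/M$. It can only reduce the two subtracted terms. On the remaining part, $w_\epsilon$ converges uniformly. The left side of (D3) is therefore at most

$$\mathcal E_{a,s}(\psi1_{\psi\le M})+K/M+o(1),$$

uniformly in $\psi$. Letting $\epsilon\to0$ and then $M\to\infty$ proves the first limit in (7).

*The maximizer.* In frequency variables, the first term of (6) is a double integral of $\psi(\omega)\psi(\omega')$ against the positive Fourier transform of $\operatorname{sech}^2$. It is therefore concave in $n=\psi^2$. The quartic term makes $\mathcal E_{a,s}$ strongly concave in $n$ for the $L^2$ norm. So $n$ is Cauchy in $L^2$ along every maximizing sequence.

The bound (D3) also holds for $\mathcal E_{a,s}$, and it controls $\int_\omega(1+\omega^2)n$. Hence $n$ also converges in $L^1$, and $\psi$ converges in $L^2$. By Fatou's lemma the limit is a maximizer. Strong concavity makes it unique.

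*The tail.* If $s'\to s$, the functions $\psi_{s'}$ form a maximizing sequence at $s$. So $\int_\omega\psi_s^2$ is continuous in $s$. Its negative is a subgradient of the convex function $\mathcal F_a$. Thus $\mathcal F_a$ is differentiable, with $\mathcal F_a'(s)=-\int_\omega\psi_s^2$.

One-sided derivatives of convex functions converge wherever the limit is differentiable. Since $-\nu$ is the right derivative of $F$, this proves the second limit in (7).

*The edge.* Put $b=a/\sqrt3$, and choose $\ell>0$ with $\ell(\ell+1)b^2=2$. The positive function $\operatorname{sech}^\ell(bt)$ is the top eigenfunction of $\partial_t^2+2\operatorname{sech}^2(bt)$. Its eigenvalue is

$$\ell^2b^2=(\sqrt{a^2+24}-a)^2/12.$$

With the uniform limit (A4), this gives (8). The argument after (C10) shows that $\mathcal F_a(s)>0$ exactly when $s<s_e(a)$.

*The dimension.* By (3), $\epsilon^{-3}d_{\rm KY}$ is the infimum over $s<0$ of $\epsilon^{-5}F(\epsilon^2s)/|s|$. These ratios converge locally uniformly. Their sublevel sets are intervals, because $F$ is convex.

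Dropping the first term of (6) gives $\mathcal F_a(s)\ge\frac2{15\pi}(-\frac13-2s)_+^{5/2}$. If $s_e(a)>0$, the limiting ratio therefore diverges at both ends of $(-\infty,0)$, and the infima converge. If $s_e(a)\le0$, then $\mathcal F_a(0)=\mathcal F_a'(0)=0$. The limiting infimum is then zero, and pointwise convergence suffices. This proves the third limit in (7).

*The amplitudes.* Let $a=1$. For a lower bound, take $\check\psi$ Gaussian, with $|\check\psi|^2$ of variance $\sigma^2$. Use $\operatorname{sech}^2x\ge e^{-x^2}$ and optimize the height. This gives

$$\mathcal F_1(s)\ge\frac1{8\sqrt\pi\,\sigma}\Big[\frac2{\sqrt{1+2\sigma^2/3}}-\frac1{4\sigma^2}-\frac13-2s\Big]_+^2.\tag{D4}$$

For an upper bound, let $\phi>0$ be the Fourier transform of $\operatorname{sech}^n(t/\sqrt3)$, with $n\ge3$. Differentiating twice shows that the transform of $\operatorname{sech}^{n+2}(t/\sqrt3)$ is $\frac{n^2+3\omega^2}{n(n+1)}\phi$. The Schur test with weight $\phi$ bounds the first term of (6) by $\int_\omega\frac{2(n^2+3\omega^2)}{n(n+1)}\psi^2$. Maximizing at each frequency gives

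$$\mathcal F_1(s)\le\frac2{15\pi}\Big[1-\frac6{n(n+1)}\Big]^{-1/2}\Big[\frac{2n}{n+1}-\frac13-2s\Big]_+^{5/2}.\tag{D5}$$

Taking $\sigma=3/4$ and $n=3$ gives $0.0809<c_h<0.0883$. Taking $\sigma=2/3$ and $n=4$, and minimizing the ratio in (7), gives $0.728<c_d<0.779$. Finally, $n=3$ gives $\mathcal F_1(0.1)<0.0552$ and $\mathcal F_1(-0.1)<0.1311$. By convexity, $0.25<c_p<0.51$. ∎

### 3. Proof of Theorem 3

*The ground state.* By Appendix A, $C_d-\bar d^2=f_v'(C_x(at))-f_v'(0)$ is positive and decays exponentially. In one dimension such a potential always binds. So $\kappa_e^2>g^2\bar d^2$ is a simple eigenvalue, separated from the rest of the spectrum by a gap $\zeta>0$.

Replacing $q_0$ by $|q_0|$ does not decrease the quadratic form, so simplicity lets us take $q_0\ge0$. The eigenvalue equation gives

$$(\kappa_e^2-g^2\bar d^2+\omega^2)\,q_0(\omega)\le g^2\|C_d-\bar d^2\|_2.$$

Hence $q_0$ is admissible. Put $Y_0=Y_{q_0}$ and $m_4=\tau(Y_0^4)$. Applying (D1) to small multiples of $q_0$ gives

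$$(g\bar d)^4\int_\omega q_0^4\le m_4\le g^4\int_\omega q_0^4.$$

The integral $\int_\omega q_0^4$ is bounded below, because $\int_\omega q_0^2=1$ and $\int_\omega\omega^2q_0^2\le g^2$. The potential is continuous in $a$ in the supremum norm. So the gap, and all constants below, are uniform for $a$ in compact subsets of $(0,\infty)$.

*(i)* Let $\Delta=\kappa_e^2-\kappa^2>0$ be small, and let $\mathcal V(q)$ be the expression in braces in (C10). For $q=\alpha q_0$ we have $\mathcal V\ge\Delta\alpha^2-m_4\alpha^4/2$. Hence $\Phi\ge\Delta^2/4m_4$.

Conversely, suppose $\mathcal V(q)\ge0$. Write $q=\alpha q_0+q^\perp$, with $q^\perp$ orthogonal to $q_0$. Then $\alpha\ge0$, and

$$\mathcal V(q)\le\Delta\alpha^2-(\zeta-\Delta)\int_\omega(q^\perp)^2-\tau r(Y_q).$$

It follows that $\|q^\perp\|_2\le K\alpha\sqrt\Delta$.

Apply (C2) with $A=\alpha Y_0$ and $B=Y_q$. Use the scalar bounds $r(y)\ge y^4/[2(1+y^2)]$ and $|r'(y)|\le2\min(|y|,|y|^3)$. This gives

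$$0\le\mathcal V(q)\le\Delta\alpha^2-\frac{m_4\alpha^4}{2(1+K\alpha^2)}+K\sqrt\Delta\,\min(\alpha^2,\alpha^4).$$

For small $\Delta$ this forces $\alpha^2\le K\sqrt\Delta$. Substituting back gives $\mathcal V\le\Delta\alpha^2-\frac12m_4(1-K\sqrt\Delta)\alpha^4$. Therefore

$$F(\mu)=\frac{\Delta^2}{4m_4}\big[1+O(\sqrt\Delta)\big]\sim\frac{\kappa_e^2}{m_4}(\lambda_e-\mu)^2.\tag{D6}$$

By convexity, $\nu(\mu)$ lies between the left and right difference quotients of $-F$ at $\mu$. Take steps that are a small fixed fraction of $\lambda_e-\mu$, and then let the fraction tend to zero. This gives (10).

*(ii)* Rescaling time gives

$$\kappa_e(a)^2=\sup_{\|Q\|_2=1}\int\big[g^2f_v'(C_x(t))|Q|^2-a^2|Q'|^2\big]dt.$$

This is convex in $a^2$. It is strictly decreasing, because the supremum is attained. It tends to $g^2\bar d^2<1$ as $a\to\infty$. For this last point, use $\|Q\|_\infty^2\le\|Q\|_2\|Q'\|_2$ and the integrability of $f_v'(C_x)-\bar d^2$.

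At $a=1$ we use the argument of [1]. Differentiating (4) shows that $C_x'$ is an eigenfunction with eigenvalue one. It changes sign, so $\kappa_e(1)>1$.

There is thus a unique $a_c\in(1,\infty)$ with $\kappa_e(a_c)=1$. By Theorem 1, $p_+$ and $h_+$ are positive exactly for $a<a_c$. A strictly decreasing convex function has finite, nonzero one-sided slopes, so $\lambda_e(a)\asymp a_c-a$ as $a\uparrow a_c$. Since (D6) is locally uniform in $a$, we obtain $h_+\asymp\lambda_e^2$ and $p_+\asymp\lambda_e$.

*(iii)* By (8), $s_e(a)$ is positive for $a<5$ and negative for $a>5$. Since $\lambda_e$ decreases in $a$, it follows that $a_c(g)\to5$ as $g\downarrow1$. ∎

## References

[1] H. Sompolinsky, A. Crisanti, and H.-J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] A. Crisanti and H. Sompolinsky, Phys. Rev. E **98**, 062120 (2018).

[3] R. Engelken, F. Wolf, and L. F. Abbott, Phys. Rev. Research **5**, 043044 (2023).

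[4] H. A. Wang and W. P. Dai, *Full Lyapunov spectra of random neural networks, Part I: Finite-time and asymptotic theory*, arXiv:2610.14922 (2026).

[5] D. G. Clark, *Lyapunov spectrum of random neural networks*, arXiv:2610.12426 (2026).

[6] C. Deninger, J. Reine Angew. Math. **651**, 165 (2011).

[7] B. Hanin and T. Jiang, *Global universality of singular values in products of many large random matrices*, arXiv:2503.07872 (2025).

[8] D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, Phys. Rev. Lett. **131**, 118401 (2023).

[9] R. L. Frank, C. Hainzl, R. Seiringer, and J. P. Solovej, J. Amer. Math. Soc. **25**, 667 (2012).

[10] G. Yang, *Tensor programs I*, Advances in Neural Information Processing Systems **32** (2019), arXiv:1910.12478.

[11] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010), Sec. 5.4.

[12] G. Yang, *Tensor programs III: Neural matrix laws*, arXiv:2009.10685 (2020).

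[13] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. (American Mathematical Society, 2005), Ch. 9.

[14] J. Feinberg and A. Zee, Nucl. Phys. B **504**, 579 (1997).

[15] R. Speicher, Mem. Amer. Math. Soc. **132**, no. 627 (1998).

[16] J. W. Helton, R. Rashidi Far, and R. Speicher, Int. Math. Res. Not. **2007**, rnm086 (2007).

[17] F. Hiai, Linear Algebra Appl. **496**, 193 (2016).
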